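# Truthful Metarounding without a Relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $Z$ be a downward-closed set of outcomes for $n$ agents, each of whom has one private value. Let $A$ be a deterministic heuristic that, on any nonnegative weights, returns an outcome whose weight is at least $1/\alpha$ of the maximum. Using only $\alpha$ and black-box calls to $A$, we construct a polytime mechanism that is truthful in expectation and whose expected welfare is within a factor $O(\alpha^2\log\log n)$ of the optimum on every input. No linear relaxation and no prior distribution are needed. The best general bound previously known to us is $O(\alpha\log n)$, so for constant-factor heuristics the loss is reduced exponentially.

## 1 Introduction

Approximation algorithms for packing problems are often run on weights supplied by interested parties. Such a problem has the form

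$$\max\ v\cdot x\quad\text{subject to}\quad x\in Z,$$

where $Z$ is a finite set of nonnegative rational vectors in $\mathbf R^n$. Agent $i$ receives the amount $x_i$ and has a private value $v_i\ge 0$ per unit. The objective is called the *welfare*, and its maximum is written $OPT(v)$. We assume throughout that $Z$ is *downward closed*, i.e. replacing any coordinate of an outcome by zero gives another outcome.

A *mechanism* collects bids, picks an outcome and charges the agents. It is *truthful in expectation* if, whatever the others bid, agent $i$ maximizes the expectation of $v_ix_i$ minus its payment by bidding $v_i$. Suitable payments exist exactly when the rule is *monotone*, meaning that the expected amount given to an agent is nondecreasing in its own bid [17, 1]. Exact optimization is monotone, but a heuristic need not be.

### 1.1 Heuristics with a relaxation.

Suppose that the heuristic always comes within a factor $\alpha$ of the optimum of a tractable linear relaxation. The metarounding theorem of Carr and Vempala [5] then writes any fractional solution, scaled down by $\alpha$, as a convex combination of outcomes. Lavi and Swamy [15] turned this into a mechanism: solve the relaxation exactly, decompose the scaled optimum, and pick one outcome from the combination. The expected outcome is a fixed multiple of an exact optimum, so the rule is monotone, and the ratio is still $\alpha$.

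### 1.2 Arbitrary heuristics.

Many heuristics, such as those based on local search or dynamic programming, come with no relaxation. Whether they too can be made truthful at little cost in every downward-closed problem is a basic question of algorithmic mechanism design (see [19, Lecture 4] and [20]).

Reductions that lose almost nothing are known for fully polynomial approximation schemes [4, 7] and for symmetric problems [13]. They are also known when the values have a product prior and only Bayesian truthfulness is required [11]. Without downward closure, a black-box reduction must sometimes lose a polynomial factor [6].¹

For general downward-closed problems, the standard remedy is to pick a random power of two as a threshold and run the heuristic with unit weights on the bids above it. Reductions of this kind lose the logarithm of the range of the values [3]. The range can be cut to a polynomial in $n$, which gives the ratio $O(\alpha\log n)$. We know of no better general bound, even for $\alpha=2$.

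¹ The lower bounds in [8, 20, 22] concern welfare at each input or under a prior, or mechanisms of a restricted kind. Our guarantee is in terms of the worst-case ratio of the heuristic.

### 1.3 Decoys.

Downward closure gives an easy way to make any rule monotone: give each agent the least that it would receive at its own bid or at any higher bid. The trouble is that nothing may be left. An agent that is served at its true value has about $\log n$ higher scales at which it could bid, and the heuristic only needs to reject it at one of them.

We therefore let an agent *claim* the amount that the heuristic would have given it at a lower bid, and we use metarounding to serve as many claims as possible. The claims may be jointly infeasible, so some must be refused. We need to ensure that the refusals do not fall on the one agent that has raised its bid.

This is done with *decoys*. The mechanism picks a few agents at random and files for each of them the claim that it might have made after raising its bid. The decoys are rare enough that nearly all of their claims can be served together. Their inflated bids outweigh the ordinary claims, so metarounding does serve nearly all of them. Finally, an agent that really raises its bid has a good chance of filing exactly the claim that it would have filed as a decoy, and then the heuristic cannot tell the two situations apart. The main result is the following.

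**Theorem 1** *Let $Z$ be downward closed and $n\ge4$. Let $A$ be a deterministic $\alpha$-approximation heuristic for all nonnegative weights. Given $\alpha$ and black-box access to $A$, there is a randomized polytime mechanism that is truthful in expectation and, for every $v\ge0$, has expected welfare at least*

$$\frac{OPT(v)}{O(\alpha^2\log\log n)}.$$

*Payments are nonnegative, and a truthful agent has nonnegative expected utility.*

This improves on $O(\alpha\log n)$ whenever $\alpha=o(\log n/\log\log n)$. We do not settle whether the dependence on $n$ can be removed altogether, or whether $\alpha^2$ can be replaced by $\alpha$.

The form of metarounding that we need is stated next. Here $P$ is the convex hull of $Z$ and $u_+=\max(u,0)$.

**Theorem 2** *Let $Z\subseteq[0,1]^n$ have an $\alpha$-approximation heuristic $A$. Given weights $b\in[0,B]^n$, demands $d\in[0,1]^n$ and $\delta>0$, a deterministic algorithm making $\lceil(n\alpha B/\delta)^2\rceil$ calls to $A$ finds an explicit convex combination $\bar x$ of outcomes such that*

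$$\sum_i b_i(d_i-\alpha\bar x_i)_+\ \le\ \min_{y\in P}\sum_i b_i(d_i-y_i)_+ +\delta .$$

Theorem 2 is a variant of known results. The argument of [5] was used without a relaxation in [14], and gradient versions appear in online learning [12]. Other ingredients also have precedents. Computing offers from a random sample of the bidders goes back to [9], and bids are lowered at random in [2]. The replicas of [10] hide an agent among draws from a prior. Lemma 4 is an entropy argument of the kind used in [16, 18]. The new ingredient is the construction of decoys from the bids themselves, and their use to protect every agent's higher bids at once.

## 2 The main tool: serving claims

**Definition 1** *An $\alpha$-*approximation heuristic *for $Z$ is a deterministic algorithm $A$ that, for every rational $w\ge0$, returns $A(w)\in Z$ with $\alpha\,w\cdot A(w)\ge OPT(w)$.*

We may take $\alpha$ to be an integer. By downward closure, we may assume that $A_i(w)=0$ whenever $w_i=0$. Downward closure also implies that if $0\le y\le y'$ and $y'\in P$, then $y\in P$.

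It is convenient to fix the units. Let $e_i$ be the $i$'th unit vector and let $u_i=A_i(e_i)$. No outcome gives agent $i$ more than $\alpha u_i$. If $u_i=0$ we ignore the agent. Otherwise we measure its amount in units of $\alpha u_i$ and rescale its value accordingly. Then $Z\subseteq[0,1]^n$ and $e_i/\alpha\in Z$, so

$$\max_i v_i\le\alpha\,OPT(v),\qquad \sum_i v_i\le\alpha n\,OPT(v).\tag{1}$$

If $\alpha\ge n$, giving $1/\alpha$ units to the highest bidder at the second highest price is truthful and has ratio at most $\alpha n\le\alpha^2$. So in proving Theorem 1 we assume that $\alpha<n$.

**Definition 2** *A* claim *of agent $i$ is a pair $(b_i,d_i)$ consisting of a weight and a demand. Its* shortfall *at a vector $y$ is $b_i(d_i-y_i)_+$.*

An agent that files no claim has $b_i=d_i=0$.

### 2.1 Minimizing the shortfall

**Proof of Theorem 2.** Let $W=\prod_i[0,b_i]$. The total shortfall at $y$ is

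$$\phi(y)=\max_{w\in W}\ w\cdot(d-y).$$

We run projected gradient ascent [21] on $w$. Put $T=\lceil(n\alpha B/\delta)^2\rceil$, $\mu=\delta/(n\alpha^2)$ and $w^1=0$. For $s=1,\dots,T$, let $g^s=d-\alpha A(w^s)$ and let $w^{s+1}$ be the point of $W$ nearest to $w^s+\mu g^s$. Output the average $\bar x$ of the outcomes $A(w^s)$.

For every $y\in P$, the guarantee of $A$ gives

$$w^s\cdot g^s\le w^s\cdot(d-y)\le\phi(y).$$

For every $w\in W$ we have

$$\|w^{s+1}-w\|^2\le\|w^s-w\|^2+2\mu\,(w^s-w)\cdot g^s+\mu^2n\alpha^2 .$$

Summing over $s$ and using $\|w\|^2\le nB^2$, we get

$$w\cdot(d-\alpha\bar x)\ \le\ \phi(y)+\frac{nB^2}{2\mu T}+\frac{\mu n\alpha^2}{2}\ \le\ \phi(y)+\delta.$$

Now maximize over $w\in W$. □

## 3 The generic mechanism

The parameters are

$$L=2\lceil\log_2(4\alpha n)\rceil,\qquad \Gamma=256\alpha L,\qquad K=\Gamma L,\qquad M=(\alpha nK)^2,$$

$$\Delta=\lceil\log_2(8\Gamma K)\rceil,\qquad Q=2^\Delta .$$

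Let $\rho=\alpha\Delta$ if $\alpha\le L$, and let $\rho=\alpha$ otherwise. Since $L=O(\log n)$, in both cases

$$\alpha\le\rho=O(\alpha\log\log n).\tag{2}$$

Let $V=\{1,2,4,\dots,2^{L-1}\}$. For $z>0$, let $\langle z\rangle$ be the largest power of two (possibly with a negative exponent) that is at most $z$, and let $\langle0\rangle=0$. For a vector $a$ and a set $S$ of agents, $a_S$ agrees with $a$ on $S$ and is zero elsewhere. We allow coins with rational biases.

We first describe a randomized procedure called a **trial**. Its input is a set of agents with values $v_i\in V$, and its output is a point of $P$. Agents outside this set always have weight zero. Each random choice uses fresh coins.

1. *Shading.* For each agent $i$, set $a_i=v_i2^{-g}$, where $g$ is drawn as follows. With probability $1/2$ it is $0$, with probability $1/4$ it is uniform in $\{0,\dots,\Delta-1\}$, and with probability $1/4$ it is uniform in $\{0,\dots,L-1\}$. If $a_i<1$, replace it by $0$.

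2. *Roles.* Give each agent a uniform label $\theta_i\in\{1,\dots,4K\}$. Pick $k$ uniformly from $\{K,\dots,2K-1\}$. Let
$$S=\{i:\theta_i\le K\},\qquad R=\{i:\theta_i\le k\},\qquad D=\{i:\theta_i=k+1\}.$$
The agents outside $R\cup D$ are called *ordinary*. Let $x^0=A(a_S)$.

3. *Offers.* Draw subsets $S_1,\dots,S_M$ of $R$, each containing each member of $R$ independently with probability $K/k$. For $i\notin R$ and $c\in V$, let
$$z_i(c)=\frac1M\sum_{m=1}^M A_i(ce_i+a_{S_m}),\qquad d_i(c)=\frac{\langle z_i(c)\rangle}{4}.$$

4. *Ordinary claims.* Each ordinary agent $i$ draws $g$ uniformly from $\{0,\dots,\Delta-1\}$ and files the claim
$$\Big(v_i,\ \ 2^{-g}\max_{c\in V,\ c\le v_i}d_i(c)\Big).$$

5. *Decoys.* Each $i\in D$ with $a_i>0$ files at most one claim. For each $b\in V$ with $b\ge Qa_i$, it files $(b,\,d_i(a_i))$ with probability $4K\Gamma a_i/b$. These probabilities sum to at most $8K\Gamma/Q\le1$.

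6. *Metarounding.* Apply Theorem 2 to the claims, with $B=2^L$ and $\delta=1/\alpha$, to obtain $x^1$. Output $(x^0+x^1)/2$.

The mechanism performs all these steps itself; the agents only submit bids. Step 6 is not told which claims are decoys.

The **mechanism** is as follows. If all bids are zero, it outputs $0$.

1. Round each positive bid down to a power of two. Divide the powers of two into *windows* of $L$ consecutive powers, using a uniformly random offset. Keep only the agents in the highest occupied window. If only one agent $i$ is kept, output $e_i/\alpha$ and go to step 5. Otherwise divide the rounded bids by the smallest power in the window, obtaining a profile $v$ with entries in $V$.

2. For $u=v$, and for each profile $u$ with entries in $V$ that differs from $v$ in one coordinate, run $J=(128\alpha^2\rho nL)^2$ independent trials on $u$. Let $\hat t(u)$ be the average of their outputs.

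3. For each kept agent $i$ and each $b\in V$, let
$$p_i(b)=\min\Big\{\frac1\alpha,\ \min_{b'\in V,\ b'\ge b}\hat t_i(b',v_{-i})\Big\}.$$

4. Pick one outcome from the convex combination $\hat t(v)$. For each kept agent $i$, retain coordinate $i$ with probability $p_i(v_i)/\hat t_i(v)$, where $0/0=0$. Set all other coordinates to zero and output the result.

5. Charge the payments given in the proof of Lemma 1.

The output lies in $Z$ by downward closure. Since $\alpha<n$ and $2^L\le(8\alpha n)^2$, the number of calls to $A$ and the remaining work are polynomial.

### 3.1 Examples

Consider an admission version of the generalized congestion problem of [5]. A network has edge capacities, and each agent has a publicly known request (a path, a Steiner tree, a 2-edge connected subgraph and so on) and a private value for it. A set of agents is feasible if their requests can be met together. Any constant-factor heuristic for a class of such instances, valid for all nonnegative weights, gives a truthful-in-expectation $O(\log\log n)$-approximation for that class. The mechanism always serves a subset of a set returned by the heuristic, so it can use the heuristic's routing.

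Two informal examples explain the design. First, suppose that any $m$ agents can be served, that $m$ agents have value $1$, and that a much larger number have small values. If we gave the heuristic randomly inflated bids and simply used its answer, the inflated agents could take every place. For this reason $x^0$ and the offers are computed without decoys.

Second, suppose that the agents have equal values and form many blocks of size $s$, and that a feasible set must lie in one block. Ignore shading, and let the heuristic take the first block that is entirely present in its input. About $3s$ earlier blocks miss exactly one member of $S$, and each missing member would be served if it alone were added. Only one of these offers can be honored. For this reason the decoys are drawn from a small set $D$.

## 4 The performance guarantee

**Lemma 1** *There are nonnegative payments, computable in polytime, that make the mechanism truthful in expectation and give a truthful agent nonnegative expected utility.*

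**Proof.** Fix agent $i$, the other bids and the offset. If the other bids are all zero, any positive bid receives $1/\alpha$, and we charge nothing.

Otherwise let $\tau_0<\dots<\tau_{L-1}$ be the powers of two in the window of the highest other bid, and let $\tau_L=2\tau_{L-1}$. For $j<L$, let $q_j=p_i(2^j)$, computed as in steps 2 and 3 for agent $i$ together with the other agents in this window. If the bid of $i$ lies outside the window, we run additional trials for this purpose. Put $q_{-1}=0$ and $q_L=1/\alpha$.

The sequence $(q_j)$ is nondecreasing, and its distribution does not depend on the bid of $i$. A bid $\beta$ receives the expected amount $\sum_{j:\tau_j\le\beta}E[q_j-q_{j-1}]$. We charge it $\sum_{j:\tau_j\le\beta}\tau_j(q_j-q_{j-1})$. An agent with true value $\nu$ then has expected utility

$$\sum_{j:\tau_j\le\beta}(\nu-\tau_j)\,E[q_j-q_{j-1}].$$

The bid $\beta=\nu$ includes every positive term and no negative term. □

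For the next four lemmas, fix a profile $v$ with entries in $V$ and write $OPT=OPT(v)$. By (1), $OPT\ge1/\alpha$. Let $t(u)$ be the expected output of a trial on $u$. For $c\in V$, define

$$f_i(c)=E\big[A_i(ce_i+a_{S\setminus i})\big].$$

This depends on $v_{-i}$ but not on $v_i$. Terms with a factor $a_i$ are taken to be zero when $a_i=0$.

**Lemma 2** $\displaystyle\ \frac{OPT}{2\alpha}\ \le\ \sum_iE[a_if_i(a_i)]\ \le\ 4\,OPT.$

**Proof.** Each agent is in $S$ with probability $1/4$, independently of the shaded values and of the other labels. So the sum equals $4E[a_S\cdot A(a_S)]$. The upper bound follows from $a_S\le v$. For the lower bound, let $x^*$ be optimal for $v$. Then $\alpha\,a_S\cdot A(a_S)\ge a_S\cdot x^*$ and $E[a_S]\ge v/8$. □

We now isolate the part of a trial that agent $i$ cannot influence. Let $\omega$ consist of $k$ and all the random choices made for the other agents: their shaded values, their labels and their coins in steps 3, 4 and 5. The distribution of $\omega$ does not depend on the value of $i$, and $\omega$ is independent of $a_i$, $\theta_i$ and the coins of $i$.

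When $i\notin R$, all the offers and all the other agents' claims are determined by $\omega$. We regard $z_i(c)$ and $d_i(c)$ as these functions of $\omega$. Each $S_m$ contains each other agent independently with probability $1/4$, so

$$E[z_i(c)]=f_i(c),\qquad \frac{f_i(c)}8\le E[d_i(c)]\le\frac{f_i(c)}4.\tag{3}$$

Let $s_i(b,d)$ be the value of $x^1_i$ when $i\notin R$ and $i$ files the claim $(b,d)$. *This is the same function of $\omega$ whether $i$ files the claim as an ordinary agent or as a decoy.* Define

$$h_i(c,b)=E\Big[\big(d_i(c)-\alpha\,s_i(b,d_i(c))\big)_+\Big],\qquad H_i(c)=\sum_{b\in V,\ b\ge Qc}h_i(c,b).$$

The next lemma shows that every higher bid receives a share of $f_i(c)$, up to the error $H_i(c)$.

**Lemma 3** *For all $c\le b$ in $V$,*

$$t_i(b,v_{-i})\ \ge\ \frac{f_i(c)-8H_i(c)}{32\rho}.$$

**Proof.** Consider a trial on $(b,v_{-i})$. Agent $i$ is shaded to each $c'\le b$ in $V$ with probability at least $1/(4L)$, and it is in $S$ with probability $1/4$. Let $\sigma=\max_{c'\le b}d_i(c')$. By (3),

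$$E[x^0_i]\ \ge\ \frac1{16L}\sum_{c'\le b}f_i(c')\ \ge\ \frac{E[\sigma]}{4L}.\tag{4}$$

If $\alpha>L$, the first inequality proves the lemma. So assume that $\rho=\alpha\Delta$.

If $b<Qc$, then $i$ is shaded to $c$ with probability at least $1/(4\Delta)$. Hence $E[x_i^0]\ge f_i(c)/(16\Delta)$, which is enough.

Now let $b\ge Qc$. Let $\mathcal E$ be the event that $d_i(c)>\sigma/Q$, which is determined by $\omega$. On this event, $d_i(c)=2^{-g}\sigma$ for some $g\in\{0,\dots,\Delta-1\}$. Given $\omega$, agent $i$ is ordinary with probability at least $1/2$. So on $\mathcal E$ it files the claim $(b,d_i(c))$ with conditional probability at least $1/(2\Delta)$. Outside $\mathcal E$ we have $d_i(c)\le\sigma/Q$. Therefore

$$\begin{aligned}
E[x_i^1]&\ \ge\ \frac1{2\Delta}\,E\big[1_{\mathcal E}\,s_i(b,d_i(c))\big]\\
&\ \ge\ \frac1{2\alpha\Delta}\Big(E[1_{\mathcal E}\,d_i(c)]-h_i(c,b)\Big)\\
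&\ \ge\ \frac1{2\alpha\Delta}\Big(\frac{f_i(c)}8-\frac{E[\sigma]}{Q}-H_i(c)\Big).
\end{aligned}$$

Since $Q\ge2L$, the bound (4) makes up for the term containing $E[\sigma]$. Thus $E[x^0_i+x^1_i]\ge(f_i(c)-8H_i(c))/(16\alpha\Delta)$. □

It remains to bound the errors $H_i$. We first show that adding $D$ to the sample changes the offers very little.

For $K\le j\le2K$, let $\mathcal G_j$ be the $\sigma$-field generated by the variables $a_l$ and $\max(\theta_l,j)$ for $l\ne i$. Define

$$z_i^j(c)=E\big[A_i(ce_i+a_{S\setminus i})\mid\mathcal G_j\big].$$

Given $\mathcal G_j$, the set $S\setminus i$ contains each $l\neq i$ with $\theta_l\le j$ independently with probability $K/j$. Consequently, given $k$ and the other agents' labels and shaded values, $z_i(c)$ is an average of $M$ independent variables in $[0,1]$ with mean $z_i^k(c)$.

**Lemma 4** $\displaystyle\ \sum_iE\Big[a_i\big(z_i(a_i)-2z_i^{k+1}(a_i)\big)_+\Big]\ \le\ \frac{6L}{K}\,OPT.$

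**Proof.** Fix $i$ and $c$, and write $z^j=z_i^j(c)$ and $f=f_i(c)$. For $x\ge0$ and $y>0$ we have

$$(x-2y)_+\le x\ln(x/y)-x+y.$$

Indeed, the right hand side is nonnegative and convex in $x$, and its tangent at $x=ey$ is $x-(e-1)y$.

The $\sigma$-fields $\mathcal G_j$ decrease, so $E[z^j\mid\mathcal G_{j+1}]=z^{j+1}$. In particular $z^j=0$ almost surely where $z^{j+1}=0$. With the convention $0\ln0=0$, it follows that

$$E\big[(z^j-2z^{j+1})_+\big]\le E[z^j\ln z^j]-E[z^{j+1}\ln z^{j+1}].$$

Sum this over $j=K,\dots,2K-1$. We have $z^K\ln z^K\le0$, and $E[z^{2K}\ln z^{2K}]\ge f\ln f$ by Jensen's inequality. So the sum is at most

$$f\ln\frac1f\ =\ f\ln(\alpha n)+f\ln\frac1{\alpha nf}\ \le\ Lf+\frac1{\alpha n}.$$

The index $k$ is uniform on these $K$ values and independent of the labels and shaded values. Also $E|z_i(c)-z^k|\le M^{-1/2}=1/(\alpha nK)$. Hence

$$E\big[(z_i(c)-2z^{k+1})_+\big]\le\frac1K\Big(Lf+\frac2{\alpha n}\Big).$$

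Multiply by $c$, average over $c=a_i$ and sum over $i$. By Lemma 2 and (1), the result is at most $(4L+2)\,OPT/K$. □

**Lemma 5** $\displaystyle\ \sum_iE[a_iH_i(a_i)]\ \le\ \frac{OPT}{32\alpha}.$

**Proof.** Consider a trial on $v$. Given $\omega$ and $a_i>0$, agent $i$ is in $D$ with probability $1/(4K)$. So for each $b\ge Qa_i$ in $V$, it files the decoy claim $(b,d_i(a_i))$ with conditional probability exactly $\Gamma a_i/b$. The expected total shortfall of the decoys at $\alpha x^1$ is therefore

$$\sum_iE\Big[\sum_{b\ge Qa_i}\frac{\Gamma a_i}{b}\cdot b\,h_i(a_i,b)\Big]\ =\ \Gamma\sum_iE[a_iH_i(a_i)].\tag{5}$$

By Theorem 2, the total shortfall at $\alpha x^1$ is at most $1/\alpha$ plus the total shortfall at any $y\in P$. We choose

$$y_i=\tfrac12\,z_i^{k+1}(a_i)\quad\text{for } i\in D\text{ with }a_i>0,\qquad y_i=0\quad\text{otherwise.}$$

To see that $y\in P$, fix $k$, the labels and the shaded values. Let $S'$ contain each member of $R\cup D$ independently with probability $K/(k+1)\ge1/2$. The vector $E_{S'}[A(a_{S'})]$ lies in $P$. For $i\in D$ with $a_i>0$, its $i$'th coordinate is $\frac K{k+1}z_i^{k+1}(a_i)\ge y_i$. So $y\in P$ by downward closure.

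The shortfall of an ordinary claim at $y$ is at most $v_i\max_{c\le v_i}d_i(c)$. By (4) with $b=v_i$, the expected total for these claims is at most

$$4L\sum_iv_iE[x_i^0]\ \le\ 4L\cdot OPT.$$

For the decoys we count as in (5). There are at most $L$ choices of $b$, and $d_i(a_i)\le z_i(a_i)/4$. By Lemma 4 and $K=\Gamma L$, their expected total shortfall at $y$ is at most

$$\frac{\Gamma L}4\sum_iE\Big[a_i\big(z_i(a_i)-2z_i^{k+1}(a_i)\big)_+\Big]\ \le\ \frac{3L}2\,OPT.$$

Since $1/\alpha\le OPT$, the quantity (5) is at most $7L\cdot OPT$. Dividing by $\Gamma=256\alpha L$ proves the lemma. □

**Proof of Theorem 1.** Feasibility and the running time were checked in section 3, and the incentive properties are given by Lemma 1. We bound the welfare.

First consider steps 2 to 4 of the mechanism on a profile $v$ with entries in $V$. Let

$$m_i=\min\Big\{\frac1\alpha,\ \min_{b\ge v_i}t_i(b,v_{-i})\Big\}\ \ge\ 0.$$

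Since $f_i\le1$ and $\rho\ge\alpha$, the lower bound in Lemma 3 is at most $1/\alpha$. So it is also a lower bound on $m_i$, for every $c\le v_i$. By Lemmas 2 and 5,

$$\sum_iv_im_i\ \ge\ \sum_iE[a_im_i]\ \ge\ \frac1{32\rho}\sum_iE\big[a_if_i(a_i)-8a_iH_i(a_i)\big]\ \ge\ \frac{OPT(v)}{128\alpha\rho}.$$

Each estimate satisfies $E|\hat t_i(u)-t_i(u)|\le1/(2\sqrt J)$, so $E[p_i(v_i)]\ge m_i-L/(2\sqrt J)$. By (1) and the choice of $J$, the expected welfare is at least

$$\frac{OPT(v)}{128\alpha\rho}-\frac{\alpha nL}{2\sqrt J}\,OPT(v)\ =\ \frac{OPT(v)}{256\alpha\rho}.\tag{6}$$

Finally we account for step 1. Let $OPT^*$ be the optimum for the original values. With probability $1/2$, the largest rounded value lies in the upper half of its window. In that case every discarded value is at most $2^{-L/2}$ times the largest value, and hence at most $OPT^*/(4n)$ by (1). So the kept agents have an optimum of at least $\frac34OPT^*$.

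If only one agent is kept, its value is at least $\frac34OPT^*$ and it receives $1/\alpha$. Otherwise, rounding loses at most a factor of $2$ and (6) applies. Altogether the expected welfare is at least

$$\frac12\cdot\frac38\cdot\frac{OPT^*}{256\alpha\rho}\ \ge\ \frac{OPT^*}{1400\,\alpha\rho}.$$

By (2), this proves the theorem. □
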